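\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\eqd{\overset{d}{=}}
\def\err{\operatorname{err}}

\begin{document}

\title{Even-Order Rotation Equivariance Identifies Unpaired Image Translation up to Signs\\ under a Power-Law Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unpaired image-to-image translation (I2I) seeks a map that carries one image distribution to another, and in general infinitely many maps do so. Rotation equivariant networks have been proposed as a remedy. We determine what they achieve when images are rendered by a local map from a latent Gaussian field with $c$ independent power-law channels, whose exponents are non-resonant if $c>1$. We prove that two translation equivariant maps with finite receptive fields have the same output law on such a field if and only if they differ by an all-pass filter on each latent channel. The maps need only be measurable, and may be random and non-invertible. If both commute with a rotation group of even order, each filter is a sign. Hence, when the renderer and the true translator have this symmetry, distribution matching alone has at most $2^c$ equivariant solutions, on the plane and on the pixel grid. On the plane, ordinary convolutions and groups of odd order can leave a continuum of solutions. For a deterministic true translator, we deduce stability that is uniform in the network size at a fixed receptive field, and a polynomial rate from one unpaired pair of bounded images for analytic architectures. Under continuity and nondegeneracy assumptions, we also show that Lipschitz networks on the plane with a learnable rotation group of even order can match the target only by learning the correct group.
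\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{mage}-to-image translation (I2I) turns images of a source domain into images of a target domain while keeping their content. Aligned examples are rarely available, so a translator $T$ is usually trained to give $T(X)$ the distribution of the target images, where $X$ is a source image \cite{zhu,park}.

This criterion is ill-posed. Composing a solution with any map that preserves the law of $X$ gives another solution, and cycle consistency does not remove this freedom \cite{galanti,moriakov}. Known guarantees add labels, an aligned pair or a shared metric, and they concern invertible translators \cite{sf,anchor,syrota}.

Tan et al.\ \cite{tan} address the problem through the architecture. They make the translator equivariant to a rotation group $S$. To account for camera perspective, they also introduce transformation learnable convolutions (TL-Conv), which are equivariant to a conjugate group $S_w$ with trainable $w$. Their experiments show improved translations, and their theory bounds the equivariance error. Two questions remain. Does the symmetry prior remove the false solutions? And does the unpaired loss select the right group? They point out that no guarantee is available for the second.

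Equivariance cannot suffice for every image law. If the pixels are independent Gaussians, every pointwise measure-preserving map is equivariant. Natural images, however, have power-law spectra, so their correlations reach beyond any fixed receptive field \cite{ruderman}. We study images that are local nonlinear functions of a Gaussian field with such a spectrum, under assumptions (A1) and (A2) of Sec.~\ref{sec:model}. In this model our contributions are the following.

1) We describe exactly what distribution matching leaves undetermined. Two convolutional maps have the same output law if and only if they differ by a change of the Fourier phase of each latent channel (Theorem~\ref{thm:phase}). No invertibility, smoothness or genericity of the maps is assumed.

2) We show which rotation priors remove this ambiguity. If the renderer and the translators are equivariant to groups of even order, only one sign per latent channel remains (Theorem~\ref{thm:sign}). This applies exactly to discretized TL-Conv networks, for every $w$. For every odd order, a continuum of solutions can remain on the plane (Theorem~\ref{thm:odd}).

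3) For a deterministic true translator, we prove that a small patch discriminator loss forces a small paired error, uniformly over equivariant networks with a given receptive field (Theorem~\ref{thm:stable}). For bounded images and an analytic architecture containing the truth, one large image from each domain gives a polynomial rate (Theorem~\ref{thm:rate}).

4) We prove that the unpaired loss identifies the transformation group on the plane (Theorem~\ref{thm:group}). Here the order is even, the networks are uniformly Lipschitz, the true maps are continuous, the source has full support, and the task is not a pointwise recolouring.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:ident} states the identifiability theorems, Sec.~\ref{sec:learn} gives their consequences for learning, and Sec.~\ref{sec:concl} discusses limitations. The proofs are in the supplementary material at the end.

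\section{Related Work}\label{sec:related}

\subsection{Image-to-Image Translation}
The non-uniqueness of unpaired translation was analysed in \cite{galanti,moriakov}. Shrestha and Fu \cite{sf} restore uniqueness by matching several labelled conditional distributions. Shrestha et al.\ \cite{anchor} need only one aligned pair, provided the translator is smooth and invertible with a structurally sparse Jacobian. Syrota et al.\ \cite{syrota} identify an alignment that preserves a common metric.

Related results are known in nonlinear independent component analysis. Dependence across time or space identifies an injective pointwise mixing \cite{schell,halva}, and for Gaussian processes the covariance kernels must be distinct \cite{halva}. Wu \cite{wu} treats non-injective piecewise affine decoders of Gaussian mixtures under genericity conditions. The maps considered here mix space, may destroy information, and belong to no parametric class. In exchange, we assume a specific long-range behaviour of the latent field.

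For linear filters, Theorem~\ref{thm:phase} is the familiar fact that a spectrum determines only the modulus of a transfer function. The examples in Theorem~\ref{thm:odd} adapt the factor flipping of classical phase retrieval \cite{walther}. What we add is that nonlinear maps have no further ambiguity.

\subsection{Equivariant CNNs}
Group convolutions \cite{cohen} and parametrized filters \cite{weiler,xie} underlie TL-Conv \cite{tan}. Fu et al.\ \cite{gcgan} had earlier used rotation consistency as a loss for one-sided translation. These works do not address uniqueness of the translator. On the learning of symmetries, Portilheiro \cite{port} exhibits obstructions to identifying a group. Jansson et al.\ \cite{jansson} show that locality restricts the affine transformations with which a network can commute, and the last step in the proof of Theorem~\ref{thm:group} is an argument of that kind.

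\section{Rotation Equivariant I2I Model}\label{sec:model}

\subsection{Preliminaries of Equivariant Maps}

\textbf{Images and Groups:} An image is a continuous vector-valued function on $\R^2$ (the continuous domain) or on $\Z^2$ (the discrete domain). Spaces of images carry the topology of locally uniform convergence. We write $(\tau_xu)(y)=u(x+y)$ and $(\pi_gu)(y)=u(g^{-1}y)$. The \emph{half-turn} is $\iota=\pi_{-I}$. Let $S$ be the group of rotations by multiples of $2\pi/t$. As in \cite{tan},
\begin{equation}
S_w=\{D_wAD_w^{-1}:A\in S\},\qquad
D_w=\begin{bmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{bmatrix}
\begin{bmatrix}s_x&0\\0&s_y\end{bmatrix},
\end{equation}
where $w=[\alpha,s_x,s_y]$ and $s_x,s_y\in[1/2,3/2]$. The group $S_w$ contains $-I$ exactly when its order $t$ is even.

\textbf{Convolutional Maps:} A \emph{convolutional map of radius $R$} is a Borel map $F$ between spaces of images that commutes with translations, and for which $F(u)(0)$ depends only on the restriction of $u$ to the closed disc $B_R$. It is $g$-equivariant if it commutes with $\pi_g$.

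Unless we call it deterministic, $F$ may also be random. It then has a second input, a stationary noise image that is independent of the first input and whose restrictions to any two sets more than $R$ apart are independent. In this case equivariance refers to both inputs, and the law of the noise must be $\pi_g$-invariant. We omit the noise from the notation.

\textbf{TL-Conv Networks:} The filters of TL-Conv have the form $\varphi(A^{-1}D_w^{-1}\delta)$, with $A\in S$ and offset $\delta$. They are unchanged by $(A,\delta)\mapsto(-A,-\delta)$. If $t$ is even, this substitution shows that the input, intermediate and output layers commute with the half-turn, which acts on a feature map by $e(x,A)\mapsto e(-x,-A)$. Pointwise activations and biases shared along the group dimension also commute with it. Thus a TL-Conv network of even order is an exactly half-turn equivariant convolutional map for every $w$. This includes the discrete domain, with unit stride and odd filter size.

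\subsection{Power-Law Image Model}

\textbf{Latent Field:} Let $Z=(Z^1,\dots,Z^c)$ consist of independent centred stationary Gaussian fields on $\R^2$, with covariances
\begin{equation}
r_a(x)=\int_{\R^2}e^{i\kappa\cdot x}f_a(\kappa)\,d\kappa,\qquad
f_a(\kappa)=|D^T\kappa|^{2\beta_a-2}\,h_a(\kappa).
\end{equation}
The invertible matrix $D$ models the perspective and $h_a$ models blur. We assume throughout:
\begin{itemize}
\item[(A1)] $0<\beta_a<1$. The function $h_a$ is smooth and even, with $|\partial^\gamma h_a(\kappa)|\le C_\gamma(1+|\kappa|)^{-3-|\gamma|}$ for all $\gamma$, and $h_a(\kappa)\ge C^{-1}(1+|\kappa|)^{-M}$ for some $C,M>0$.
\item[(A2)] $\beta_a-\sum_{b\ne a}n_b\beta_b\notin\Z$ for every $a$ and all integers $n_b\ge0$.
\end{itemize}
An example is $h_a(\kappa)=(1+|D^T\kappa|^2)^{-2}$. The non-resonance condition (A2) is automatic for $c=1$ and holds for almost every choice of exponents for $c>1$. By (A1), $Z$ has a continuous version. In the discrete domain, maps are applied to its restriction to $\Z^2$.

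\textbf{Source and Target:} The source is $X=\Phi(Z)$, where the \emph{renderer} $\Phi$ is a deterministic convolutional map. The target is $Y=T^*(X)$, where the \emph{true translator} $T^*$ is a convolutional map. Both images can be far from Gaussian. The learner has access only to the separate laws of $X$ and $Y$, and seeks a convolutional map $T$ with
\begin{equation}\label{eq:match}
T(X)\eqd Y .
\end{equation}

\section{Identifiability of Unpaired Translation}\label{sec:ident}

\subsection{Motivation: From Distribution Matching to Fourier Phase}
An \emph{all-pass filter} is a family $m=(m_1,\dots,m_c)$ of measurable Fourier multipliers with $|m_a|=1$ and $m_a(-\kappa)=\overline{m_a(\kappa)}$. Let $mZ$ be the result of applying $m_a$ to $Z^a$ for each $a$. Since $mZ\eqd Z$, no unpaired loss can distinguish $F(Z)$ from $F(mZ)$. Both may have finite receptive fields. For instance, if $F$ begins with a single linear filter, reflecting that filter through the origin changes only its phase.

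\subsection{Theory: The Complete Set of Solutions}

\subsubsection*{\bf Ordinary CNNs}
Our main result is that phase is all that is lost.

\begin{Thm}\label{thm:phase}
Assume (A1) and (A2), and let $F$ and $G$ be convolutional maps in either domain. Then $F(Z)\eqd G(Z)$ if and only if there is an all-pass filter $m$ such that
\begin{equation}\label{eq:joint}
\big(mZ,\,G(Z)\big)\eqd\big(Z,\,F(Z)\big).
\end{equation}
If $F$ is deterministic, \eqref{eq:joint} means that $G(Z)=F(mZ)$ almost surely.
\end{Thm}

Theorem~\ref{thm:phase} covers binary masks on the grid, edge maps, maps that ignore a channel, and stochastic degradations. In each case the marginal law of the output determines its joint law with the latent field, up to phase.

\subsubsection*{\bf Rotation Groups of Even Order}
The half-turn fixes the phase.

\begin{Thm}\label{thm:sign}
If $F$ and $G$ in Theorem~\ref{thm:phase} are half-turn equivariant and $F(Z)\eqd G(Z)$, then \eqref{eq:joint} holds with a constant filter $m=\epsilon\in\{\pm1\}^c$.
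\end{Thm}

Taking $F=T^*\circ\Phi$ and $G=T\circ\Phi$ gives the statement for I2I.

\begin{Cor}\label{cor:i2i}
Assume (A1) and (A2), and let $\Phi$, $T^*$ and $T$ be half-turn equivariant. If \eqref{eq:match} holds, then $(X,T(X))\eqd(\Phi(\epsilon Z),Y)$ for some $\epsilon\in\{\pm1\}^c$. If $T^*$ is deterministic, then almost surely
\[
T(X)=Y_\epsilon:=T^*(\Phi(\epsilon Z)).
\]
\end{Cor}

So there are at most $2^c$ solutions, when two translators with the same joint law of input and output are counted as one. No cycle consistency is needed, and the learner's depth, width and finite radius are unrestricted. The signs are unavoidable in general: if $\Phi$ is the identity, each map $u\mapsto T^*(\epsilon u)$ is a solution. Finite radius is also needed, since every even multiplier with values $\pm1$ preserves the law of $Z$. Some condition on the exponents is needed as well, since two channels with the same spectrum can be rotated into each other.

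\subsubsection*{\bf Rotation Groups of Odd Order}
No odd order, however large, can replace the half-turn.

\begin{Thm}\label{thm:odd}
In the continuous domain, let $c=1$ and $X=Z$. For every odd $t\ge1$ and every $w$, there is a continuum of $S_w$-equivariant linear convolutions, with smooth filters supported in a common disc, that all have the same output law. No two differ by a shift and a sign, and one of them is also half-turn equivariant.
\end{Thm}

Taking the last one as $T^*$ gives a task with exactly two half-turn equivariant solutions, but a continuum of solutions that are equivariant of order $t$. The case $t=1$ is that of ordinary CNNs.

\subsection{Tool: Correlations of Distant Patches}
A \emph{local observable} is a real square-integrable variable $V=V(Z)$ that depends only on $Z$ in a bounded set. It is \emph{even} or \emph{odd} if $V(\iota Z)=V(Z)$ or $V(\iota Z)=-V(Z)$, respectively. Theorems~\ref{thm:phase} and \ref{thm:sign} follow from a statement about far-apart observables.

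\begin{Prop}\label{prop:core}
Assume (A1) and (A2). Let $(V_\nu,V'_\nu)$ be any family of pairs of local observables. Suppose that for all $N\ge1$, all $\nu_1,\dots,\nu_N$ and all distinct $x_1,\dots,x_N\in\Z^2$,
\begin{equation}\label{eq:mom}
\E\prod_{i=1}^NV_{\nu_i}(\tau_{\lambda x_i}Z)=\E\prod_{i=1}^NV'_{\nu_i}(\tau_{\lambda x_i}Z)
\end{equation}
for infinitely many positive integers $\lambda$. Then there is an all-pass filter $m$ such that, for each $\nu$, $V'_\nu(Z)=V_\nu(mZ)$ almost surely. If the members of each pair are both even or both odd, $m$ can be taken in $\{\pm1\}^c$.
\end{Prop}

The proof expands \eqref{eq:mom} as a sum over graphs, as is standard for long-range dependent fields \cite{dm,major}. If the contraction along every edge could be observed separately, the task would resemble recovering tensors from graph invariants \cite{szegedy,schrijver}. Two things prevent this. Different graphs can decay at the same rate, and the displacements along a cycle must sum to zero. We handle the first by an induction on the order of vanishing. For the second, we assemble $2^d$ copies of one observable into a cube that acts as a probe with two free legs. Building a quadratic field from a general one is an idea from quantum field theory \cite{wilson,ls}.

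\section{Consequences for Learning}\label{sec:learn}
In this section (A1) and (A2) hold, and $\Phi$ and $T^*$ are deterministic and half-turn equivariant. The paired error of a translator is
\[
\err(T)=\min_{\epsilon\in\{\pm1\}^c}\E\min\big\{1,\,|T(X)(0)-Y_\epsilon(0)|\big\}.
\]

\subsection{Stability under a Patch Discriminator}
Let $d_L(T)$ be the supremum of $|\E\phi(T(X))-\E\phi(Y)|$ over all $1$-Lipschitz functions $\phi$ of the pixels in $\{-L,\dots,L\}^2$ with $|\phi|\le1$.

\begin{Thm}\label{thm:stable}
For all $R,\delta>0$ there are $L$ and $\eta>0$ with the following property. Every half-turn equivariant convolutional map $T$ of radius $R$ with $d_L(T)\le\eta$ has $\err(T)\le\delta$.
\end{Thm}

The constants depend on the data model, on $R$ and on $\delta$. They do not depend on the size or regularity of the network.

\subsection{Learning from One Unpaired Pair}
Consider the discrete domain and suppose that $\Phi$ is bounded. Let $T_\theta$ be deterministic half-turn equivariant maps of a common radius, with $T_\theta(u)(0)$ jointly real analytic in $\theta\in\R^p$ and the input patch. Suppose that $T^*=T_{\theta^*}$ with $\theta^*\in\Theta=[-1,1]^p$. Enumerate the monomials in the output pixel values as $\phi_1,\phi_2,\dots$.

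We observe $X$ and an independent copy $\tilde Y$ of $Y$ on an $n\times n$ square with a fixed margin. Write $\langle\phi(u)\rangle_n$ for the average of $\phi(\tau_xu)$ over the square. Let $\hat\theta_n$ be a measurable minimizer over $\Theta$ of
\[
\sum_{j\le J}\big(\langle\phi_j(T_\theta(X))\rangle_n-\langle\phi_j(\tilde Y)\rangle_n\big)^2 .
\]

\begin{Thm}\label{thm:rate}
In this setting, for every sufficiently large $J$ there are $C,\gamma>0$ such that $\E\,\err(T_{\hat\theta_n})\le Cn^{-\gamma}$ for all $n$.
\end{Thm}

Here the error is evaluated on a fresh image. The threshold for $J$ and the constants depend on the model and are not explicit.

\subsection{Learning the Transformation Group}

\begin{Thm}\label{thm:group}
In the continuous domain, let $t\ge4$ be even. Suppose that
\begin{itemize}
\item[(i)] $\Phi$ and $T^*$ are continuous and $S_{\hat w}$-equivariant, and $\Phi$ has dense range;
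\item[(ii)] no continuous pointwise map carries the law of $X$ to that of $Y$.
\end{itemize}
Let $T_j$ be deterministic $S_{w_j}$-equivariant convolutional maps of a common radius $R$, such that the functionals $u\mapsto T_j(u)(0)$ are uniformly Lipschitz for the supremum norm on $B_R$. If the finite-dimensional distributions of $T_j(X)$ converge to those of $Y$, then
\[
D_{w_j}AD_{w_j}^{-1}\longrightarrow D_{\hat w}AD_{\hat w}^{-1}\qquad\text{for all }A\in S.
\]
\end{Thm}

Under these hypotheses, any training procedure that drives the unpaired loss to zero learns the correct group. This answers the question raised in \cite{tan} at the level of global optima. Condition (ii) is natural, because pointwise maps are equivariant for every $w$.

\section{Conclusion}\label{sec:concl}
For images rendered from non-resonant power-law Gaussian fields, locality reduces the ambiguity of unpaired translation to Fourier phase, and rotation equivariance of even order reduces it to signs. In this model, that is the precise sense in which a rotation symmetry prior makes I2I well-posed.

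The results assume a Gaussian latent field on an unbounded domain and a true translator with a finite receptive field. They do not say whether gradient descent reaches a small loss. Natural next steps are explicit constants in Theorems~\ref{thm:stable} and \ref{thm:rate}, a classification for resonant exponents, and perspectives that vary across the image.

\appendices
\section*{Supplementary Material}

\section{Expansion of Distant Correlations}\label{app:A}

\subsubsection*{\bf Kernels}
We use the Wiener chaos decomposition \cite{janson} and its spectral form \cite{major}. Let $W$ be a closed disc centred at $0$, and let $\cH$ be the reproducing kernel Hilbert space of $Z|_W$. A smooth compactly supported function $\phi$, placed in channel $a$, restricts to an element of $\cH$ whose squared norm is at most a constant times $\int|\hat\phi|^2/f_a$. Since $1/f_a$ grows polynomially, a cutoff gives:
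\begin{itemize}
\item[(S)] Smooth functions on $2W$ restrict to elements of $\cH$, with norm bounded by a fixed $C^k$ norm. The same holds for $2W\times2W$ and $\cH\otimes\cH$.
\end{itemize}
An observable on $W$ expands in multiple Wiener integrals as $V=\sum_kI_k(V_k)/k!$, where $V_k\in\cH^{\otimes k}$ is symmetric and $\|I_k(V_k)\|_2^2=k!\|V_k\|^2$. For $\xi\in\C^2$, let $\exp_{a,\xi}$ be the function $e^{\xi\cdot x}$ placed in channel $a$. For a list $\mathbf a=(a_1,\dots,a_k)$ with $k\ge1$, define
\[
\hat V_{\mathbf a}(\xi_1,\dots,\xi_k)=\langle V_k,\ \exp_{a_1,\xi_1}\otimes\dots\otimes\exp_{a_k,\xi_k}\rangle ,
\]
with the inner product extended bilinearly. By (S), this function is entire. We call its $k$ arguments \emph{legs}; leg $s$ has channel $a_s$.

For $V=Z^a(x)$ we get $\hat V_a(i\kappa)=e^{i\kappa\cdot x}$. By linearity, tensor products and density, the functions $\hat V_{\mathbf a}(i\kappa_1,\dots,i\kappa_k)$ are the spectral kernels of $V$. Hence they do not depend on $W$, and together with $\E V$ they determine $V$. The spectral kernels of $V(mZ)$ are obtained by multiplying them by $\prod_sm_{a_s}(\kappa_s)$. Also $\hat V_{\mathbf a}(-i\kappa)=\overline{\hat V_{\mathbf a}(i\kappa)}$, and $V(\iota Z)$ has kernels $\hat V_{\mathbf a}(-\xi)$.

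\subsubsection*{\bf The Graph Expansion}
For far-apart points $x_1,\dots,x_N$, let $C^a_{ij}\in\cH\otimes\cH$ be the function $r_a(x_i-x_j+x-x')$, placed in channel $a$ in both factors. Let $C\in(\cH^N)^{\otimes2}$ have blocks $\sum_aC^a_{ij}$ for $i\ne j$, and zero diagonal blocks.

\begin{Lemma}\label{lem:dens}
If $\|C\|<1$, the joint law of the patches $(\tau_{x_i}Z)|_W$ has a square-integrable density with respect to the product $P_0$ of their laws. For observables $V^1,\dots,V^N$ on $W$,
\begin{equation}\label{eq:graphs}
\E\prod_iV^i(\tau_{x_i}Z)=\sum_{n\ge0}\ \sum_{\Gamma\text{ with }n\text{ edges}}\frac1{\Gamma!}
\Big\langle\bigotimes_iV^i_{\deg i},\ \bigotimes_{(ij,a)\in\Gamma}C^a_{ij}\Big\rangle .
\end{equation}
Here $\Gamma$ runs over loopless multigraphs on $\{1,\dots,N\}$ with edges coloured by channels, and $\Gamma!$ is the product of the factorials of the coloured edge multiplicities. The $n$-th term is at most $\|C\|^n\prod_i\|V^i\|_2$ in absolute value.
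\end{Lemma}

\begin{proof}
Under $P_0$, put $\mathcal L=\sum_nI_{2n}(C^{\otimes n})/(2^nn!)$. Since $\sqrt{(2n)!}\le2^nn!$, the $n$-th term has $L^2$ norm at most $\|C\|^n$. For $v\in\cH^N$,
\[
\E_{P_0}\big[\mathcal L\,e^{iI_1(v)}\big]=\exp\big(-\tfrac12\|v\|^2-\tfrac12\langle C,v\otimes v\rangle\big).
\]
When $I_1(v)$ is a finite combination of point values, this is the characteristic function of the joint law. So $\mathcal L$ is the density. It remains to compare $\E_{P_0}[\prod_iV^i\cdot I_{2n}(C^{\otimes n})]/(2^nn!)$ with the $n$-th term of \eqref{eq:graphs}. Both are continuous and multilinear in the $V^i$. On the total family $V^i=\exp(I_1(v_i)-\|v_i\|^2/2)$, both equal $(\sum_{i<j}\sum_a\langle C^a_{ij},v_i\otimes v_j\rangle)^n/n!$.
\end{proof}

\begin{Lemma}\label{lem:cov}
The function $r_a$ is smooth away from $0$. There is an even formal power series $q_a$ with $q_a(0)>0$ such that $r_a(x)\sim q_a(\partial)|D^{-1}x|^{-2\beta_a}$ as $|x|\to\infty$. This asymptotic series may be differentiated term by term.
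\end{Lemma}

\begin{proof}
The Fourier transform of $|D^T\kappa|^{2\beta_a-2}$ is $c_a|D^{-1}x|^{-2\beta_a}$ with $c_a>0$. Let $h_{a,J}$ be the Taylor polynomial of $h_a$ of degree less than $J$. Then $r_a-c_ah_{a,J}(-i\partial)|D^{-1}x|^{-2\beta_a}$ is the transform of $|D^T\kappa|^{2\beta_a-2}(h_a-h_{a,J})$. Split this function with a smooth cutoff. The part near $0$ has $J$ integrable derivatives, also after multiplication by any monomial. So its transform is $O(|x|^{-J})$, with all derivatives. The other part is a symbol, so away from $0$ its transform is smooth and rapidly decreasing with all derivatives \cite[Ch.~VI, \S4]{stein}. Take for $q_a(\xi)$ the Taylor series of $c_ah_a$ evaluated at $-i\xi$.
\end{proof}

\subsubsection*{\bf Diagrams and Amplitudes}
From now on we assume the hypothesis of Proposition~\ref{prop:core}. For each $\nu$ and $\mathbf a$, let $K$ be the Taylor series of $(\hat V_\nu)_{\mathbf a}$ multiplied by $\prod_s\sqrt{q_{a_s}}(\xi_s)$. Define $K'$ in the same way from $V'_\nu$.

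A \emph{diagram} $\Gamma$ is a finite list of such pairs $(K,K')$, called vertices, together with a partition of all their legs into edges. Each edge joins two legs of the same channel. Loops and multiple edges are allowed, and $\Gamma$ is \emph{simple} if it has neither. Orient the edges. Let $P_\Gamma$ be the product of the series $K$, with the variable $\xi_e$ at the head and $-\xi_e$ at the tail of each edge $e$. Define $P'_\Gamma$ likewise.

Identify $x\in\R^2$ with the complex number $z$ whose real and imaginary parts form $D^{-1}x$. Write each leg variable $\xi$ in the linear coordinates $(\zeta,\bar\zeta)$ that correspond to $(\partial_z,\partial_{\bar z})$ when $\xi=\partial_x$. We treat $\zeta$ and $\bar\zeta$ as independent indeterminates. A monomial has \emph{bidegree} $(j,l)$ if its total degrees in the variables $\zeta$ and $\bar\zeta$ are $j$ and $l$. Its \emph{weight} is $j+\sqrt2\,l$, and the weight determines the bidegree.

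For an edge in channel $a$ and $u\in\C\setminus\{0\}$, define a linear functional on Laurent polynomials by
\begin{equation}
\Lambda_u[\zeta^j\bar\zeta^l]=(-1)^{j+l}(\beta_a)_j(\beta_a)_l\,u^{-j}\bar u^{-l},\qquad j,l\in\Z,
\end{equation}
where $(\beta)_0=1$ and $(\beta)_{j+1}=(\beta+j)(\beta)_j$ for all $j\in\Z$. For a polynomial $f$ we have $f(\partial)|u|^{-2\beta_a}=\Lambda_u[f]\,|u|^{-2\beta_a}$. Also $\Lambda_{-u}[f(\xi)]=\Lambda_u[f(-\xi)]$. Since $\beta_a\notin\Z$, all the numbers $(\beta_a)_j$ are finite and nonzero. Therefore:
\begin{itemize}
\item[(I)] If $f$ is a Laurent polynomial and $(\Lambda_{u_1}\otimes\dots\otimes\Lambda_{u_k})f=0$ on a nonempty open set of $(u_1,\dots,u_k)$, then $f=0$.
\end{itemize}
Place the vertices of $\Gamma$ at points $z_i$, and let $u_e$ be the position of the head of $e$ minus that of its tail. The \emph{amplitude} of a polynomial in the edge variables is its image under $\bigotimes_e\Lambda_{u_e}$. The amplitudes of the homogeneous parts of $P_\Gamma$ do not depend on the orientation.

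Insert Lemma~\ref{lem:cov} and the Taylor expansion in $x-x'$ into \eqref{eq:graphs}. Property (S) controls the remainders. We obtain the following asymptotic series for the left side of \eqref{eq:mom}:
\begin{equation}\label{eq:asym}
\sum_\Gamma\frac1{\Gamma!}\prod_{e}|\lambda u_e|^{-2\beta_e}\Big(\bigotimes_e\Lambda_{\lambda u_e}\Big)P_\Gamma .
\end{equation}
Here $\beta_e$ is the exponent of the channel of $e$, and an isolated vertex contributes its mean. Only finitely many terms decay more slowly than any given power of $\lambda$.

\begin{Lemma}\label{lem:isolate}
Let $\Gamma$ be a simple diagram and $\omega\in\R$. Suppose that $P'_{\tilde\Gamma}-P_{\tilde\Gamma}$ has no term of weight less than $\omega$ whenever $\tilde\Gamma$ is obtained by adding edges to $\Gamma$, keeping the observables at the vertices. Then the part of $P'_\Gamma-P_\Gamma$ of weight $\omega$ has amplitude zero for every placement with all $u_e\ne0$.
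\end{Lemma}

\begin{proof}
By \eqref{eq:mom}, each power of $\lambda$ has coefficient zero in the difference of the two series \eqref{eq:asym}. Such a coefficient is a homogeneous continuous function of distinct points. It vanishes at integer points, hence at rational points, hence everywhere. It is a finite sum of rational functions of the $z_i,\bar z_i$, multiplied by factors $\prod_{i<j}|z_i-z_j|^{-2\beta_{ij}}$. Here $\beta_{ij}$ is the sum of $\beta_e$ over the edges joining $i$ and $j$.

Factors whose vectors $(\beta_{ij})$ are distinct modulo integers are linearly independent over the rational functions. To see this, take a shortest relation, divide by its first term and differentiate. This gives a shorter relation of the same kind, so all quotients of terms are constant. The quotient of two factors is then rational. Its logarithmic derivative in $z_i$ must have an integer residue at $z_i=z_j$, so the two vectors agree modulo integers, a contradiction.

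We may therefore keep only the multigraphs $\tilde\Gamma$ whose vector is congruent to that of $\Gamma$. If $\Gamma$ joins $i$ and $j$ in channel $a$, then (A2) forces $\tilde\Gamma$ to do so as well. Thus $\tilde\Gamma\supseteq\Gamma$.

Write $\beta(\tilde\Gamma)=\sum_e\beta_e$. When all positions are multiplied by $\mu\in\C\setminus\{0\}$, a term of bidegree $(j,l)$ from $\tilde\Gamma$ is multiplied by $|\mu|^{-2\beta(\tilde\Gamma)}\mu^{-j}\bar\mu^{-l}$. Terms with different multipliers cancel separately. So a term of bidegree $(j,l)$ from $\Gamma$ can be cancelled by $\tilde\Gamma\ne\Gamma$ only through bidegree $(j-n,l-n)$, where $n=\beta(\tilde\Gamma)-\beta(\Gamma)>0$. For $j+\sqrt2\,l=\omega$, such terms are absent by assumption. This proves the claim for distinct positions, and the general case follows by continuity.
\end{proof}

\section{Equality of All Diagrams}\label{app:B}

\begin{Lemma}\label{lem:main}
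$P_\Gamma=P'_\Gamma$ for every diagram $\Gamma$.
\end{Lemma}

\begin{proof}
\textbf{Step 1: The induction.} Discard the pairs with $K=K'=0$, since every diagram containing one satisfies the claim. For a nonempty set $\Sigma$ of channels, let $\omega(\Sigma)$ be the least weight of a monomial of $K$ or $K'$, over all pairs that have a leg in every channel of $\Sigma$. Write $\omega(K)$ for its value at the set of channels of $K$. These numbers stay fixed, and $\omega(\Sigma)$ is nondecreasing in $\Sigma$.

The \emph{excess} of a monomial of $K_1\cdots K_N$ or $K'_1\cdots K'_N$ is its weight minus $\sum_i\omega(K_i)$. Excesses lie in the additive monoid $\mathcal E$ generated by the nonnegative numbers $j+\sqrt2\,l-\omega(\Sigma)$, with integers $j,l\ge0$. The set $\mathcal E$ is contained in $\Z+\sqrt2\,\Z$ and has finitely many points in each bounded interval.

Let $\vartheta(\xi)$ be a multiple of an odd Laurent monomial of weight $E\in\mathcal E$, with $E>0$. A \emph{phase change} in channel $a$ multiplies every $K'$ by $\exp\vartheta(\xi_s)$ for each of its legs $s$ in that channel. No $P'_\Gamma$ changes, because the factors at the two ends of an edge cancel. Terms of excess less than $E$ do not change either. Negative exponents may appear, but all excesses remain in $\mathcal E$, with finitely many monomials for each excess.

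We prove by induction on $E\in\mathcal E$ that, after finitely many phase changes, the following holds.
\begin{quote}
$H(E)$: For every list of pairs with an even total number of legs in each channel, $\prod_iK'_i-\prod_iK_i$ has no term of excess less than $E$. Here all legs carry independent variables.
\end{quote}
The vertices of a diagram form such a list, so this proves the lemma. The statement $H(0)$ is trivial. Assume $H(E)$. Adding edges to a diagram cannot decrease any $\omega(K_i)$, so Lemma~\ref{lem:isolate} gives:
\begin{itemize}
\item[($*$)] For every simple diagram, the part of $P'_\Gamma-P_\Gamma$ of excess $E$ has amplitude zero.
\end{itemize}

\textbf{Step 2: A probe for each channel.} Let $a$ be a channel that occurs in some pair. Choose, once for all $E$, a pair $(K,K')$ attaining $\omega(\{a\})$. Let it have $d$ legs, the last of them in channel $a$. Then $\omega(K)=\omega(\{a\})$, so $K$ or $K'$ has a monomial of excess $0$. Among these monomials let
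\[
p_1(\xi_1)\cdots p_d(\xi_d),\qquad p_s=\zeta^{j_s}\bar\zeta^{l_s},
\]
be the one for which $(j_1,l_1,\dots,j_d,l_d)$ is lexicographically largest. Let $\rho$ and $\rho'$ be its coefficients in $K$ and $K'$; they are not both zero. Put $p=p_d$.

For each $v\in\{0,1\}^d$, place a copy of this pair at $z+\sum_sv_sy_s$. Join the legs numbered $s$ of any two copies that differ only in coordinate $s$, but omit the edge between $(0,\dots,0,0)$ and $(0,\dots,0,1)$. The two free legs are the \emph{entry}, at $z$ with variable $\xi$, and the \emph{exit}, at $z+y$ with variable $\eta$, where $y=y_d$. Multiply the $2^d$ series $K$, apply $\Lambda$ on all internal edges, and extract the coefficient of
\begin{equation}\label{eq:coef}
\prod_{s<d}\big(y_s^{-j_s}\bar y_s^{-l_s}\big)^{2^d}.
\end{equation}
Let $\cB_{y,E'}(\xi,\eta)$ be the contribution of the monomials of excess $E'$. It is a Laurent polynomial in $y,\bar y,\xi,\eta$. Define $\cB'_{y,E'}$ from $K'$.

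When this probe is part of a larger diagram, its variables $y_1,\dots,y_{d-1}$ affect no other edge. So we may extract the coefficient \eqref{eq:coef} in ($*$), separately for every probe. Reflecting the cube in its last coordinate shows that
\begin{equation}\label{eq:rev}
\cB_{y,E'}(\xi,\eta)=\cB_{-y,E'}(\eta,\xi),
\end{equation}
and likewise for $\cB'$.

At excess $0$, the exponent vector of $(y_s^{-1},\bar y_s^{-1})_{s<d}$ is the sum of the exponent vectors chosen at the $2^d$ vertices. It equals the one in \eqref{eq:coef} only if every vertex chooses the lexicographically largest factor $p_1\cdots p_{d-1}$. The last factor is then $p$, because all monomials of excess $0$ have the same bidegree. Hence
\begin{equation}\label{eq:lead}
\cB_{y,0}=\rho^{2^d}M(y)\,p(\xi)p(\eta),\qquad \cB'_{y,0}=(\rho')^{2^d}M(y)\,p(\xi)p(\eta),
\end{equation}
where $M(y)$ is a nonzero multiple of a Laurent monomial in $y,\bar y$.

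\textbf{Step 3: Matching the probes.} We show that after a phase change $\cB'_{y,E'}=\cB_{y,E'}$ for all $E'\le E$. For $E'<E$ this follows from $H(E)$, since $2^d$ is even.

Arrange $n\ge1$ probes, with displacements $y^{(1)},\dots,y^{(n)}$, in a cycle. Join the exit of probe $i$ to the entry of probe $i+1$ by an edge with displacement $u_i$. The diagram is simple. All nonzero displacements with $\sum_i(y^{(i)}+u_i)=0$ can be realized. Put $\ell(u)=\Lambda_u[p(\xi)p(-\xi)]$, which is a nonzero multiple of an even monomial.

If $E=0$, then ($*$) with $n=1$ gives $((\rho')^{2^d}-\rho^{2^d})M(y)\ell(-y)=0$. So $\cB'_{y,0}=\cB_{y,0}$ and $\rho\ne0$.

Now let $E=j+\sqrt2\,l>0$. Put $\delta_y=\cB'_{y,E}-\cB_{y,E}$ and
\[
\psi(u,y,u')=\frac{(\Lambda_u\otimes\Lambda_{u'})\big[p(-\xi)\,\delta_y(\xi,-\eta)\,p(\eta)\big]}{\rho^{2^d}M(y)\,\ell(u)\,\ell(u')} .
\]
This is a Laurent polynomial in $u,y,u'$ and their conjugates, of bidegree $(-j,-l)$. In the difference of the two cycles at excess $E$, one probe contributes $\delta$ and all others contribute \eqref{eq:lead}. Dividing ($*$) by the amplitude at excess $0$ gives
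\begin{equation}\label{eq:cycle}
\sum_{i=1}^n\psi(u_{i-1},y^{(i)},u_i)=0,\qquad u_0=u_n .
\end{equation}
Take $n=4$ and move $y^{(1)}$ and $y^{(3)}$ in opposite directions. We get
\[
\partial_y\psi(u_4,y^{(1)},u_1)=\partial_y\psi(u_2,y^{(3)},u_3).
\]
The six arguments are arbitrary nonzero numbers, since $y^{(2)}$ and $y^{(4)}$ can close the cycle. So $\partial_y\psi$ is constant, and similarly so is $\partial_{\bar y}\psi$. A nonzero constant would require $(j,l)=(-1,0)$ or $(0,-1)$, which contradicts $E>0$. Thus $\psi=\psi(u,u')$ does not depend on $y$.

Next take $n=3$. Then $\psi(u,u')+\psi(u',u'')+\psi(u'',u)=0$ for all nonzero arguments, which implies $\psi(u,u')=\psi(u,1)-\psi(u',1)$. In view of its bidegree,
\begin{equation}\label{eq:cob}
\psi(u,u')=b\,\big(u^{-j}\bar u^{-l}-(u')^{-j}(\bar u')^{-l}\big)
\end{equation}
for some constant $b$. By \eqref{eq:rev}, $\psi(u,u')=\psi(-u',-u)$. Hence $b=0$ or $j+l$ is odd.

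If $j+l$ is odd, make a phase change in channel $a$ with $\vartheta=b'\zeta^j\bar\zeta^l$. Its factors cancel on internal edges, so the probes of other channels do not change. It adds $\cB_{y,0}\cdot(\vartheta(\xi)+\vartheta(\eta))$ to $\delta_y$, and therefore adds a fixed nonzero multiple of $b'$ to the constant $b$ in \eqref{eq:cob}. Choose $b'$ so that the new constant is zero.

In both cases $\psi=0$, and (I) gives $\delta_y=0$. We do this for every channel that occurs. Both $H(E)$ and ($*$) remain valid.

\textbf{Step 4: Matching everything else.} Take a list as in $H(E)$, and let $\Delta$ be the part of $\prod K'_i-\prod K_i$ of excess $E$. Place all its vertices at the origin. Split its legs into pairs $(s,s')$ of the same channel. For each pair take a new probe of that channel, with entry at a point $z_s$ and exit at a point $z_{s'}$, and join these to the legs $s$ and $s'$. The diagram is simple, and the $z_s$ can be any distinct nonzero points.

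By Step 3, the primed and unprimed probes agree up to and including excess $E$. So at excess $E$ only $\Delta$ survives in the difference, multiplied by the terms \eqref{eq:lead}. After we remove the nonzero factors $\rho^{2^d}M(z_{s'}-z_s)$, statement ($*$) becomes
\[
\Big(\bigotimes_s\Lambda_{-z_s}\Big)\Big[\Delta\cdot\prod_sp^{(s)}(-\xi_s)\Big]=0,
\]
where $p^{(s)}$ is the monomial $p$ for the channel of leg $s$. By (I), $\Delta=0$. This proves $H$ for the next element of $\mathcal E$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:core} and Theorems~\ref{thm:phase}--\ref{thm:odd}}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Write $k(\kappa)=(\hat V_\nu)_{\mathbf a}(i\kappa_1,i\kappa_2,\dots)$, and define $k'$ from $V'_\nu$. An \emph{evaluation} is a choice of $\nu$, $\mathbf a$ and real frequencies $\kappa_s$; its legs have labels $(a_s,\kappa_s)$. A list of evaluations is \emph{balanced} if its labels can be split into pairs $(a,\kappa),(a,-\kappa)$. Divide the identity of Lemma~\ref{lem:main} by the invertible series $q_a(\xi_e)$, one for each edge. What remains is an identity between entire functions. Therefore
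\begin{equation}\label{eq:bal}
\prod k=\prod k'\qquad\text{for every balanced list.}
\end{equation}
Applied to an evaluation and its negative, this gives $|k|=|k'|$.

Let $\mathcal G$ be the abelian group with generators $[a,\kappa]$ and relations $[a,\kappa]+[a,-\kappa]=0$. A list is balanced exactly when its labels sum to zero in $\mathcal G$. The label sums of lists of evaluations with $k\ne0$ form a subgroup. By \eqref{eq:bal}, $\prod k'/k$ is a well-defined homomorphism from this subgroup to the unit circle. The circle is divisible, so the homomorphism extends to $\mathcal G$. Let $m_a(\kappa)$ be its value at $[a,\kappa]$. Then $m_a(-\kappa)=\overline{m_a(\kappa)}$, and
\begin{equation}\label{eq:mult}
k'(\kappa)=k(\kappa)\prod_sm_{a_s}(\kappa_s)
\end{equation}
for all kernels and all frequencies.

If channel $a$ occurs in no nonzero kernel, replace $m_a$ by $1$. Otherwise take such a kernel, and fix all its variables except one in channel $a$ so that it remains a nonzero analytic function. By \eqref{eq:mult}, $m_a$ is a constant multiple of $k'/k$ outside a null set, so it is measurable. Thus $V'_\nu(Z)$ and $V_\nu(mZ)$ have the same spectral kernels. Their means agree by \eqref{eq:mom} with $N=1$, so they are equal.

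If $V_\nu$ and $V'_\nu$ have the same parity, then $k$ and $k'$ are both real or both purely imaginary. So $|k|=|k'|$ gives $k^2=(k')^2$, and by analyticity $k'\equiv k$ or $k'\equiv-k$. Each $m_a$ is therefore constant almost everywhere. The relation $m_a(-\kappa)=\overline{m_a(\kappa)}$ forces this constant to be $\pm1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:phase} and \ref{thm:sign}]
Clearly \eqref{eq:joint} implies $F(Z)\eqd G(Z)$. For the converse, let $\phi$ range over the bounded Borel functions of finitely many output pixels. Put
\[
V_\phi=\E[\phi(F(Z))\mid Z],\qquad V'_\phi=\E[\phi(G(Z))\mid Z].
\]
These are local observables. Given $Z$, distant output patches are independent. So for large $\lambda$, the two sides of \eqref{eq:mom} are the expectations of $\prod_i\phi_i(\tau_{\lambda x_i}\cdot)$ under the two output laws, and they agree. Proposition~\ref{prop:core} gives $V'_\phi(Z)=V_\phi(mZ)$. For every bounded Borel $\chi$,
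\[
\E\,\chi(mZ)\phi(G(Z))=\E\,\chi(mZ)V_\phi(mZ)=\E\,\chi(Z)\phi(F(Z)),
\]
which is \eqref{eq:joint}.

In the equivariant case, use only the functions with $\phi\circ\iota=\pm\phi$. They span all the others, and $V_\phi$ and $V'_\phi$ both have the parity of $\phi$. The last part of Proposition~\ref{prop:core} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
The law of $\varphi*Z$ depends only on $|\hat\varphi|$, and equality of Fourier moduli survives a linear change of coordinates. So we may take $D_w=I$ and identify $\R^2$ with $\C$. Let $\eta_{nk}$ and $\eta'_{nk}$ be independent Bernoulli variables with a common parameter, chosen so that their cumulant $\varkappa$ of order $3t$ is nonzero. Any sufficiently small positive parameter will do. Let $U$ be independent of them, with a smooth radial density of compact support. For $\sigma\in\{\pm1\}^{\mathbb N}$, let $\varphi_\sigma$ be the density of
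\[
U+\sum_{n\ge1}2^{-n}\sum_{k=0}^{t-1}(\eta_{nk}+\sigma_n\eta'_{nk})\,e^{2\pi ik/t}.
\]
These densities are smooth, $S$-invariant and supported in a common disc. Changing $\sigma_n$ conjugates some factors of the characteristic function, so $|\hat\varphi_\sigma|$ does not depend on $\sigma$.

Since $3t$ is odd, the cumulant of order $3t$ of this complex variable is $t\varkappa\sum_n2^{-3tn}(1+\sigma_n)$. It determines $\sigma$ and is unchanged by shifts. All the filters are nonnegative, so no two differ by a shift and a sign. As $f_1>0$, the same holds for their outputs. For $\sigma\equiv-1$ the filter is even.
\end{proof}

\section{Proofs of Theorems~\ref{thm:stable}--\ref{thm:group}}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
If the claim fails, there are maps $T_j$ with $d_j(T_j)\le1/j$ and $\err(T_j)>\delta$. For each output channel $\nu$, put $\phi_\nu(u)=\arctan u_\nu(0)$, and let
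\[
V_\nu=\phi_\nu(Y),\qquad V_{j,\nu}=\E[\phi_\nu(T_j(X))\mid Z].
\]
These are uniformly bounded even observables on a common disc. Along a subsequence, $V_{j,\nu}$ converges weakly in $L^2$ to an even observable $V'_\nu$ on that disc. Their tensor products then converge weakly in $L^2(P_0)$. The density in Lemma~\ref{lem:dens} is square integrable, so for each large $\lambda$ the correlations of the $V_{j,\nu}$ converge to those of the $V'_\nu$. They also converge to those of the $V_\nu$, because $d_j(T_j)\to0$.

Proposition~\ref{prop:core} now gives $V'_\nu=\phi_\nu(Y_\epsilon)$, with one $\epsilon$ for all $\nu$. Since $\E\phi_\nu(T_j(X))^2\to\E\phi_\nu(Y)^2=\E(V'_\nu)^2$,
\[
\E\big(\phi_\nu(T_j(X))-V'_\nu\big)^2=\E\phi_\nu(T_j(X))^2-2\E[V_{j,\nu}V'_\nu]+\E(V'_\nu)^2\longrightarrow0 .
\]
So $T_j(X)(0)\to Y_\epsilon(0)$ in probability, which contradicts $\err(T_j)>\delta$.
\end{proof}

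\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We use two facts about real analytic functions defined near a compact cube $\Theta$. Their germs along $\Theta$ form a Noetherian ring \cite{frisch}. And if one such function $f$ vanishes on the zeros in $\Theta$ of another, $Q$, then $|f|\le C|Q|^\gamma$ on $\Theta$ for some $C,\gamma>0$ \cite[Thm.~6.4]{bm}.

Since $X$ is bounded, the functions
\[
M_j(\theta)=\E\phi_j(T_\theta(X)),\qquad e_\epsilon(\theta)=\E|T_\theta(X)(0)-Y_\epsilon(0)|^2
\]
are analytic. Let $Q=\sum_{j\le J}(M_j-M_j(\theta^*))^2$. By the first fact, for large $J$ all the moments agree at every zero of $Q$ in $\Theta$. Bounded laws are determined by their moments, so $\prod_\epsilon e_\epsilon$ vanishes at these zeros by Corollary~\ref{cor:i2i}. The second fact gives $\err(T_\theta)\le CQ(\theta)^{\gamma_0}$ for some $\gamma_0\in(0,1]$.

Let $\beta=\min_a\beta_a$. By Lemmas~\ref{lem:dens} and \ref{lem:cov}, the covariance of an observable $V$ on a fixed disc with its translate by $x$ is at most $C(1+|x|)^{-2\beta}\|V\|_2^2$ in absolute value. As $\beta<1$, its average over the square has variance at most $Cn^{-2\beta}\|V\|_2^2$. Apply this to $\phi_j(T_\theta(X))$ and its derivatives in $\theta$. The Sobolev inequality on $\Theta$ gives
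\[
\E\sup_{\theta\in\Theta}\big|\langle\phi_j(T_\theta(X))\rangle_n-M_j(\theta)\big|^2\le Cn^{-2\beta},
\]
and the same bound holds for $\tilde Y$. Comparing the criterion at $\hat\theta_n$ and at $\theta^*$ yields $\E Q(\hat\theta_n)\le Cn^{-2\beta}$. Jensen's inequality completes the proof, with $\gamma=2\beta\gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
By compactness, it suffices to treat a subsequence along which $D_{w_j}\to D_w$. The variables $T_j(X)(0)$ are tight, so the uniformly Lipschitz functionals $u\mapsto T_j(u)(0)$ are pointwise bounded. The space of continuous patches is separable, so a further subsequence converges pointwise. The limit defines a Lipschitz $S_w$-equivariant convolutional map $T$ with $T(X)\eqd Y$.

By Corollary~\ref{cor:i2i}, $T(\Phi(Z))=T^*(\Phi(\epsilon Z))$ almost surely. The support of a centred Gaussian measure is the closure of its Cameron--Martin space \cite[Thm.~3.6.1]{bogachev}. For $Z$, that space contains all smooth compactly supported images, so $Z$ has full support. By continuity, $T(\Phi(z))=T^*(\Phi(\epsilon z))$ for every image $z$. Hence $T$ commutes with $S_{\hat w}$ on the range of $\Phi$, and by density everywhere.

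Let $A$ be the rotation by $\theta=2\pi/t$, and put $g=D_wAD_w^{-1}$ and $\hat g=D_{\hat w}AD_{\hat w}^{-1}$. Suppose that $g\ne\hat g$. Then the ratio $\varrho$ of the singular values of $D_{\hat w}^{-1}D_w$ is not $1$. The matrix $h=g\hat g^{-1}$ has determinant $1$, and the singular value decomposition gives
\[
\operatorname{tr}h=2\cos^2\theta+(\varrho+\varrho^{-1})\sin^2\theta>2 .
\]
So $h$ has one expanding and one contracting direction, and the sets $h^nB_R\cap h^{-n}B_R$ shrink to the origin.

Since $T$ commutes with $\pi_h$, the value $T(u)(0)$ is determined by $u$ on $h^nB_R$, and also by $u$ on $h^{-n}B_R$. If $u$ and $u'$ agree on the intersection, Tietze's theorem gives an image equal to $u$ on the first set and to $u'$ on the second. Hence $T(u)(0)=T(u')(0)$ whenever $u$ and $u'$ agree near $0$. Every $u$ agrees near $0$ with images that are arbitrarily close, uniformly, to the constant image $u(0)$. As $T$ is Lipschitz, it is a continuous pointwise map. This contradicts (ii), so $g=\hat g$.
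\end{proof}

\end{document}
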